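\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Uniquely Solvable Zig-Zag Numberlink on Rectangles:\\
Logarithmically Many Pairs Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Zig-Zag Numberlink instance asks for disjoint paths that join given pairs of cells and fill the
grid. We ask how few pairs an instance can have if its solution is to be unique. On a rectangle
with short side $n$ the answer is $\Theta(\log n)$, and we determine it up to a factor $2+o(1)$.
Every rectangle has a uniquely solvable instance with $\lfloor\log_2 n\rfloor+1$ pairs, whose
solution stays unique when the paths are allowed to leave cells empty. Conversely, if
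$n\ge 10^6k^24^k$, every solvable instance with $k$ pairs has a second solution. The difficulty in
the converse is that the second solution must again fill the grid. We show that a unique solution
has only $O(k)$ local defects, that this forces a large mesh of parallel subpaths, and that such a
mesh can be rewired without losing a cell. As consequences, the line deletions known for two pairs
need gaps of exponential length for $k$ pairs, and Numbrix boards with even sides need only
logarithmically many clues, where a linear number had been conjectured.
\end{abstract}

\section*{AI disclosure}
This paper and its proofs were produced by Claude, an AI model. No step relies on a computer
calculation, and the proofs have not been machine-checked.

\section{Introduction}

In Zig-Zag Numberlink, also known as \emph{Flow Free}, the player joins $k$ pairs of cells by
disjoint paths and may leave no cell empty. Deciding whether this is possible is
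NP-complete~\cite{adcock}. The solvable instances on rectangles were characterized for one pair by
Itai, Papadimitriou and Szwarcfiter~\cite{ips} and for two pairs by Zzyzek~\cite{zz}.

A puzzle setter also wants the solution to be unique. The two-pair algorithm of~\cite{zz} deletes
empty lines, solves what is left, and absorbs the lines again by detours. This suggests that empty
space brings many solutions, so that a large board needs many pairs. We study how many it needs.
Let $\kappa(R,C)$ be the least number of pairs in an instance on the $R\times C$ rectangle that has
exactly one solution. Figure~\ref{fig:seven} shows that $\kappa(7,7)\le3$.

\begin{figure}[ht]
\[
\begin{array}{|ccccccc|}\hline
1&2&1&3&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&2&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&3&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
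\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\\hline
\end{array}
\qquad\qquad
\begin{array}{|ccccccc|}\hline
\mathbf1&\mathbf2&\mathbf1&\mathbf3&1&1&1\\
1&2&1&3&1&\mathbf2&1\\
1&2&1&3&1&2&1\\
1&2&1&\mathbf3&1&2&1\\
1&2&1&1&1&2&1\\
1&2&2&2&2&2&1\\
1&1&1&1&1&1&1\\\hline
\end{array}
\]
\caption{A $7\times7$ instance with three pairs, and its only solution. The same construction
gives a $1023\times1023$ instance with ten pairs.}
\label{fig:seven}
\end{figure}

\begin{theorem}[Main theorem]\label{thm:main}
If $n=\min(R,C)\ge2$, then
\[
\tfrac12\log_2 n-\log_2\log_2 n-10\;\le\;\kappa(R,C)\;\le\;\lfloor\log_2 n\rfloor+1 .
\]
\end{theorem}

\paragraph{Contributions.}
\begin{itemize}
\item An explicit uniquely solvable instance with $\lfloor\log_2n\rfloor+1$ pairs on every
  rectangle (Section~\ref{sec:construction}).
\item A rerouting lemma for $2\cdot4^k$ parallel subpaths that discards no part of the solution
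  (Section~\ref{sec:reroute}).
\item A structural analysis of unique solutions, which finds such subpaths and gives the lower
  bound (Section~\ref{sec:structure}).
\item Consequences for Numberlink without the covering rule, for the reductions of~\cite{zz}, and
  for Numbrix (Section~\ref{sec:consequences}).
\end{itemize}

\section{Definitions}\label{sec:defs}

Cells are written $(r,c)$, with row $0$ at the top. Paths are drawn through the centres of cells.

\paragraph{Linkages and puzzles.}
An \emph{instance} has $2k$ distinct \emph{endpoints}, two of each \emph{colour} $1,\dots,k$. A
\emph{linkage} consists of $k$ vertex-disjoint paths, each joining the endpoints of one colour. A
\emph{solution} is a linkage that visits every cell. A \emph{puzzle} is an instance with exactly
one solution. It is \emph{strict} if that solution is also its only linkage.

\paragraph{Squares and switches.}
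Given a solution, an edge is \emph{used} if it lies on a path. A cell that is not an endpoint is
\emph{horizontal} or \emph{vertical} if both its used edges are. Such cells are \emph{straight},
and the other non-endpoint cells are \emph{turns}. A \emph{square} is a $2\times2$ set of cells,
and its \emph{sides} are the four edges among them. It is \emph{empty} if no side is used and
\emph{single} if one is. It is a \emph{hairpin} if three are used, and the middle one is then its
\emph{tip}. It is a \emph{switch} if exactly two opposite sides are used. To \emph{flip} a switch
is to use its other two sides instead. A flip preserves all degrees.

\paragraph{Words.}
Let $G$ be the group generated by the colours, with identity $\varepsilon$ and defining relations
$ii=\varepsilon$. A word is \emph{reduced} if no two adjacent letters are equal. We use these
standard facts.
\begin{itemize}
\item A reduced word is the unique shortest word for its element of $G$. The Cayley graph, in which
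  $g$ is adjacent to $gi$, is a tree.
\item Coloured points on the boundary of a disc can be paired by disjoint arcs, each joining equal
  colours, if and only if they spell $\varepsilon$. Any two adjacent points of equal colour may
  then be paired with each other.
\item Given a linkage, a curve avoiding the endpoints \emph{spells} the colours of the paths it
  crosses. This element of $G$ does not change when the curve is deformed with its ends fixed and
  without passing over an endpoint. A passage through one cell spells the colour of that cell or
  $\varepsilon$.
\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{Fewest clues.}
Sudoku needs $17$ clues~\cite{sudoku}, and Demaine et al.~\cite{fewest} studied the complexity of
minimizing the number of clues for several puzzles. Yoshinaka et al.~\cite{zdd} enumerated
Numberlink instances on small boards. Hanson and Nash~\cite{numbrix} treated Numbrix, to which we
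return in Section~\ref{sec:consequences}. We know of no earlier study of the growth of $\kappa$.

\paragraph{Vital linkages.}
In graph minor theory the solution of a strict puzzle is called a \emph{vital linkage}. Adler and
Krause~\cite{ak} constructed planar graphs that have a vital linkage with $k$ paths and contain a
grid of side $2^k-1$ as a subgraph. For $n=2^k-1$ our construction is a layout of their doubling
pattern in the rectangle itself. We add a second recursion step, which reaches every $n$, and give
a different proof of uniqueness.

Adler et al.~\cite{akklst} showed that a planar graph with a vital linkage of $k$ paths has
treewidth $O(k^{3/2}2^k)$. This gives no lower bound on $\kappa$, because their second linkage is
built to avoid a vertex and so is not a solution. Thilikos and Wiederrecht~\cite{tw} examine the
limits of that technique for spanning problems.

\paragraph{Borrowed tools.}
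Describing planar linkages by group words goes back to Schrijver~\cite{schrijver}. The idea of
finding a window that every path crosses an even number of times, and erasing alternate pieces of
the paths, comes from work on string graphs~\cite{ss,pt}. Our addition is a way to put the erased
pieces back. Flips are a standard operation on Hamiltonian paths in grids; see Kazazi~\cite{kazazi}.
The function $d$ of Section~\ref{sec:waves} is a form of the height function of square
ice~\cite{propp}, and the descent in Lemma~\ref{lem:interlace} is familiar from fully commutative
words~\cite{stembridge}.

\section{Overview of the approach}\label{sec:overview}

The upper bound is Theorem~A and the lower bound is Theorem~B.
\begin{enumerate}
\item \emph{Construction} (Theorem~A). A word of length $n$ is factored into palindromes in two
  ways, which prescribe nested arches at the top and the bottom of the board. Every linkage solves
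  an equation in $G$, and the equation has only one solution that fits on the board.
\item \emph{Rerouting} (Theorem~B, topological part). If $2\cdot4^k$ subpaths run side by side
  with a brick pattern of switches between them, some set of flips gives a second solution.
\item \emph{Structure} (Theorem~B, geometric part). A unique solution follows a long stretch of the
  border either in a straight line or in a square wave. A straight line forces the brick pattern at
  once. A square wave contains no switch, but a checkerboard count shows that it cannot continue
  across the board. The places where it breaks are switches, and they form the brick pattern.
\end{enumerate}

\section{The construction}\label{sec:construction}

\begin{theorem}[Theorem A, few pairs suffice]\label{thm:A}
For $2\le n\le R$ there is a strict puzzle on the $R\times n$ rectangle with
$\lfloor\log_2n\rfloor+1$ pairs.
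\end{theorem}

\subsection{Patterns}

Write $\bar p$ for the reverse of a word $p$. A \emph{block} is a word $p\,i\,\bar p$, with
\emph{centre} $i$ and \emph{radius} $|p|$. A \emph{pattern} of width $n$ is a reduced word $u$ of
length $n$ with two factorizations into blocks, called \emph{upper} and \emph{lower}. We require
that each colour $i$ is the centre of exactly two of all these blocks, that one of the two has
radius $0$, and that the other is $p\,i\,\bar p$ with all letters of $p$ less than $i$.

\begin{lemma}\label{lem:pattern}
For every $n\ge1$ there is a pattern of width $n$ with $\lfloor\log_2n\rfloor+1$ colours whose
first upper block has radius $0$.
\end{lemma}
\begin{proof}[Construction]
For $n=1$ take the one-letter word. Let $u=A_1\cdots A_s=B_1\cdots B_t$ be the upper and lower
factorizations of such a pattern of width $n$. Put $v=A_2\cdots A_s$ and let $z$ be the next
colour. Since blocks are palindromes, the following are patterns.
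\[
\begin{array}{llll}
\text{width}&\text{word}&\text{upper blocks}&\text{lower blocks}\\\hline
2n+1&uz\bar u&A_1,\dots,A_s,\ z,\ B_t,\dots,B_1&uz\bar u\\
2n&uz\bar v&A_1,\ vz\bar v&B_1,\dots,B_t,\ z,\ A_s,\dots,A_2
\end{array}
\]
Both have one more colour, and both begin with the upper block $A_1$.
\end{proof}

For example, width $7$ gives $(1)(2)(1)(3)(121)=(1213121)$, which is the pattern of
Figure~\ref{fig:seven}.

\subsection{The instance}

Write $u=u_0\cdots u_{n-1}$, one letter for each column. An upper block of radius $a$ centred at
column $c$ gives an endpoint of colour $u_c$ at $(a,c)$. A lower block gives one at $(R-1-a,c)$.
For a column $c'$ of that upper block put $\alpha(c')=a-|c'-c|$, and define $\beta$ likewise from
the lower blocks. Both functions change by at most $1$ between adjacent columns.

As $n\ge2$, one factorization has more than one block, so $\max\alpha+\max\beta\le n-2\le R-2$.
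Hence some line between two adjacent rows has all upper endpoints above it and all lower endpoints
below it. Call it the \emph{equator}.

Draw a vertical segment of colour $u_c$ in each column $c$, from row $\alpha(c)$ to row
$R-1-\beta(c)$. For each upper block and $1\le j\le a$, join the tops of the segments in columns
$c-j$ and $c+j$ along row $a-j$. Do the same at the bottom. The resulting graph $S_0$ covers the
board, with degree $1$ at the endpoints and degree $2$ elsewhere. Each component has one colour, so
the components that are paths form a linkage. Two adjacent cells that are not joined in $S_0$ have
the colours of two consecutive letters of $u$, which differ.

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem A]
Let $L$ be any linkage. The \emph{lasso} of an upper block $B$ of radius $a$ and centre $i$ starts
above the board, descends through the $a$ cells above the endpoint, circles the endpoint inside its
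cell, and returns the same way. It spells $\omega(B)=q\,i\,\bar q$ with $|q|\le a$. Lower lassos
are symmetric. The equator can be deformed into the upper lassos joined outside the board, and
also into the lower ones. So in $G$,
\[
\prod_{B\text{ upper}}\omega(B)=\prod_{B\text{ lower}}\omega(B),
\qquad\text{while}\qquad
\prod_{B\text{ upper}}B=u=\prod_{B\text{ lower}}B .
\]

We show that $\omega(B)=B$ by induction on the centre $i$. This is clear for the block of radius
$0$, so let $B$ be the other block with centre $i$. Apply to both equations the homomorphism
$\varphi$ that deletes all letters greater than $i$. Factors with centre greater than $i$ vanish.
All other factors agree in the two equations, except possibly those for $B$. Hence
$\varphi(\omega(B))=\varphi(B)=B$. Now $B$ is reduced of length $2a+1$, and $\omega(B)$ has at most
$2a+1$ letters. So no letter was deleted, and $\omega(B)=B$. In particular the equator spells $u$.

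Next we determine the colour in $L$ of each cell $(r_0,c_0)$. Suppose that
$\alpha(c_0)\le r_0\le R-1-\beta(c_0)$. In each column $c$ take the cell whose row is the median of
$\alpha(c)$, $r_0$ and $R-1-\beta(c)$. Consecutive cells share at least a corner. A curve through
these $n$ cells can pass below all upper endpoints and above all lower ones, and it then spells
$u$. As $u$ is reduced of length $n$, each cell supplies one letter, and $(r_0,c_0)$ has colour
$u_{c_0}$.

Suppose instead that $r_0<\alpha(c_0)$, in an upper block $B$. Deform its lasso to descend in
column $c_0$ to row $r_0$, and then to move one column per row towards the column of the endpoint.
This passes over no endpoint and uses one cell in each of the rows $0,\dots,a-1$. The lasso still
spells $B$, so $(r_0,c_0)$ has the colour of letter $r_0$ of $B$, counting from $0$. The bottom of
the board is symmetric.

Thus $L$ visits every cell and gives it the same colour as $S_0$ does. Adjacent cells of equal
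colour are joined in $S_0$, so $L\subseteq S_0$. Comparing degrees gives $L=S_0$.
\end{proof}

\section{Rerouting without losing cells}\label{sec:reroute}

Take a rectangle $\Delta$ with $m$ \emph{ports} on its left side and $m$ on its right side. A
\emph{diagram} is a pairing of the ports by disjoint arcs in $\Delta$. The \emph{identity} joins
each left port to the opposite right port. The diagram $e_i$ differs from it by two
\emph{turn-back} arcs, which join ports $i$ and $i+1$ on each side.

\begin{lemma}[Rerouting]\label{lem:reroute}
Suppose that $k$ disjoint simple curves, with endpoints outside $\Delta$, meet $\Delta$ in the
identity diagram, and that $m\ge2\cdot4^k$. Then the identity can be replaced by a different
diagram so that the same pairs of endpoints are joined and no closed curve arises.
\end{lemma}

\begin{proof}
Orient the curves and give them the colours $1,\dots,k$. Call the $m$ arcs in $\Delta$
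\emph{crossings}. Outside $\Delta$, a piece of a curve between two ports is a \emph{chord}, and a
piece from a port to an endpoint is a \emph{stub}. Curves that miss $\Delta$ are ignored. On the
sphere the outside of $\Delta$ is a disc. The chords cut it into \emph{regions}, which are the
nodes of a tree $\mathcal T$ whose edges are the chords. Each stub lies in one region. Let $f_0$
and $f_1$ be the regions along the top and the bottom of $\Delta$.

There is a set of at most $k$ regions whose removal leaves at most one stub in each component of
$\mathcal T$. To find it, root the tree, select a lowest node whose subtree holds at least two
stubs, delete that subtree, and repeat. Let $Y$ be this set together with $f_0$ and $f_1$.

\emph{Step 1: choosing a window.}
For a crossing $j$, let $A_j$ be the set of chords that precede it on its curve. Give $j$ a vector
over $\mathbb F_2$ with at most $2k+1$ coordinates. The first $k$ indicate its colour. For each
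$f\in Y\setminus\{f_0\}$, one more coordinate counts the chords of $A_j$ on the path from $f_0$ to
$f$ in $\mathcal T$. Two of the $m+1>2^{2k+1}$ prefix sums coincide. So the vectors sum to zero
over some nonempty interval $W$ of crossings.

Each curve has an even number of crossings in $W$. \emph{Erase} its piece between the first and the
second of them, its piece between the third and the fourth, and so on. The erased chords form the
symmetric difference of the sets $A_j$ with $j\in W$. Call a region \emph{odd} if its path from
$f_0$ has an odd number of erased chords. By the choice of $W$, no region of $Y$ is odd.

\emph{Step 2: the erased words.}
Read the ports on each side of $\Delta$ from top to bottom, skipping the ends of erased chords. We
claim that both sides spell the same element $\lambda\in G$. A crossing outside $W$ keeps both its
ports or loses both. A crossing in $W$ loses exactly one. So within $W$, the kept ports on either
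side spell the same word as the lost ports on the other side. The erased pieces pair up these lost
ports by disjoint arcs outside the sub-rectangle spanned by $W$. Hence the lost ports of $W$ spell
the same element on the two sides, and the claim follows. Some port was lost, so $\lambda$ has a
word with fewer than $m$ letters.

\emph{Step 3: recolouring all chords.}
For a region $f$, let $g(f)\in G$ be the product of the colours of the unerased chords on the path
from $f_0$ to $f$. An erased chord has equal values of $g$ on its two sides, and any other chord
has values adjacent in the Cayley tree. By telescoping, each side of $\Delta$ spells
\begin{equation}\label{eq:tele}
\Bigl(\,\prod_{s}g(f_s)\,i_s\,g(f_s)^{-1}\Bigr)\,g(f_1),
\end{equation}
where $s$ runs from top to bottom over the stubs on that side, $i_s$ is the colour of $s$, and
$f_s$ is its region.

For each component $K$ of $\mathcal T-Y$ choose an edge of the Cayley tree. If $K$ contains a stub
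$s$, take the edge between $g(f_s)$ and $g(f_s)i_s$, and otherwise take any edge. Let $\pi_K$ swap
the ends of this edge and move every other vertex one step towards it. Then $\pi_K$ sends each
vertex to a neighbour, and it sends adjacent vertices to adjacent vertices. Put
$g'(f)=\pi_K(g(f))$ for each odd region $f\in K$, and $g'(f)=g(f)$ for the regions that are not
odd.

An erased chord has exactly one odd side. Any other chord has no odd side, or two odd sides in the
same component $K$. In every case the values of $g'$ on its sides are adjacent, so they differ by
one colour. Give the chord that colour, and let the stubs keep theirs.

Each side of $\Delta$ now carries $m$ letters and spells \eqref{eq:tele} with $g'$ in place of $g$.
We have $g'(f_0)=\varepsilon$, $g'(f_1)=g(f_1)$ and $g'(f_s)\in\{g(f_s),g(f_s)i_s\}$. So both sides
still spell $\lambda$, and their words are not reduced. Therefore some diagram joins only ports of
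equal colour and has a turn-back arc. It is not the identity. Each colour has only two endpoints,
so it joins the correct pairs, although it may create closed curves.

\emph{Step 4: removing closed curves.}
A closed curve $Z$ contains some arcs of the diagram but not all. So some face of the diagram in
$\Delta$ is bordered by an arc in $Z$ and an arc not in $Z$. Reconnect their four ports the other
way through this face. This splices $Z$ into another curve and preserves the pairs. Repeat until no
closed curve remains.

If the result is the identity, the diagram before the last step was some $e_i$, with exactly one
turn-back arc on the last closed curve. A straight arc next to the two turn-back arcs shares a face
with both. Redo the last step by reconnecting this arc with a turn-back arc, chosen so that exactly
one of the two lies on the closed curve. The other turn-back arc survives, so the result is not the
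identity.
\end{proof}

A \emph{mesh of order $m$} in a solution $S$ consists of disjoint directed subpaths
$Q_1,\dots,Q_m$ and edge-disjoint switches $z(i,t)$, for $1\le i<m$ and $1\le t\le2m$ with
$i\equiv t\pmod2$, such that
\begin{itemize}
\item the used sides of $z(i,t)$ lie on $Q_i$ and $Q_{i+1}$ and have the same direction;
\item each $Q_i$ meets its switches in increasing order of $t$;
\item some simple curve crosses $Q_1,\dots,Q_m$ in this order, once each and all from the same
  side, and meets $S$ nowhere else.
\end{itemize}

\begin{lemma}\label{lem:mesh}
If a solution with $k$ paths has a mesh of order $m=2\cdot4^k$, there is a second solution.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:reroute} to a thin rectangle around the crossing curve, and let $D$ be the
resulting diagram. By the Jones normal form~\cite{jones,kauffman}, every diagram is obtained,
without closed curves, by concatenating runs $e_ae_{a-1}\cdots e_b$ with $1\le b\le a<m$ and
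strictly increasing first indices $a$. For the letter $e_i$ in the run of $D$ that starts with
$e_a$, flip $z(i,2a-i)$. Of two letters whose indices differ by at most $1$, the later one receives
the larger $t$, and all other letters commute. So the flips reconnect the ends of $Q_1,\dots,Q_m$
according to $D$. Degrees and pairs are preserved, and no cycle arises.
\end{proof}

\section{The structure of a unique solution}\label{sec:structure}

\begin{theorem}[Theorem B, few pairs force a small board]\label{thm:B}
Every puzzle with $k$ pairs has $\min(R,C)<10^6k^24^k$.
\end{theorem}

Suppose that $S$ is the only solution of an instance with $C\ge R\ge10^6k^24^k$. Put
\[
m=2\cdot4^k,\qquad x=\lfloor R/(400k)\rfloor,\qquad w=12x .
\]
Since $x\ge R/(440k)$, we have
\begin{equation}\label{eq:size}
2m+1\le x^2/R\le x/400 .
\end{equation}
We shall find a mesh of order $m$, contradicting Lemma~\ref{lem:mesh}. Write $[r,c]$ for the edge
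from $(r,c)$ to $(r,c+1)$. These edges cross \emph{cut $c$}, the line between columns $c$ and
$c+1$.

\subsection{Defects}

\begin{lemma}\label{lem:tip}
No side of a switch is the tip of a hairpin.
\end{lemma}
\begin{proof}
Let the hairpin be $a',a,b,b'$, and let the switch have used sides $ab$ and $a''b''$. Replace the
hairpin by the edge $a'b'$, and replace $a''b''$ by $a'',a,b,b''$. This is a second solution.
\end{proof}

So the square beyond a tip is single, unless the tip is a border edge. A \emph{defect} is an empty
square, a single square whose used side is not a tip, or an unused border edge whose predecessor in
clockwise order is not a tip.

\begin{lemma}\label{lem:defects}
There are at most $2k+2$ defects.
\end{lemma}
\begin{proof}
Let there be $H$ hairpins, $T$ single squares, $X$ empty squares and $B$ unused border edges. There
are $RC-k$ used edges. Each lies in two squares, except the $2R+2C-4-B$ on the border, which lie in
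one. Summing the number of used sides minus two over all squares gives
\[
H-T-2X=2(RC-k)-(2R+2C-4-B)-2(R-1)(C-1)=B+2-2k .
\]
A tip off the border accounts for one single square that is not a defect. A tip on the border is
followed clockwise by an unused border edge, unless it ends at one of the four corners. So the
number of defects is at most $T+B+X-(H-4)\le2k+2$.
\end{proof}

\begin{lemma}\label{lem:strip}
There are $2w+1$ consecutive columns that contain no endpoint and no defect and that, renumbered
$-w,\dots,w$, satisfy one of the following for $-w\le c<w$.
\begin{itemize}
\item[(a)] Every edge $[0,c]$ is used.
\item[(b)] The edge $[0,c]$ is used if and only if $c$ is even.
\end{itemize}
\end{lemma}
\begin{proof}
Mark the first and last columns, the column of each endpoint, and one column of each defect. This
marks at most $4k+4$ columns and leaves at most $4k+3$ intervals. Since
$(4k+3)(4w+3)+4k+4\le365kx<C$, there are $4w+4$ consecutive unmarked columns. If $[0,c]$ is an
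unused edge among them, then $[0,c-1]$ is a tip, and so $[0,c-2]$ is unused. Hence either all top
edges within the last $2w+1$ of these columns are used, or the top edges alternate within the first
$2w+2$. In the second case drop one column to obtain the stated parity.
\end{proof}

In case (a), row $r$ uses all its edges between columns $-(w-r)$ and $w-r$, for $r<m$. Indeed, if
this holds for row $r$, then its cells with $|c|<w-r$ are horizontal. A square whose top cells are
two of these has unused vertical sides, and its top is not a tip. It is not a defect, so its bottom
is used. Let $Q_i$ be row $i-1$ from column $0$ to column $2m+1$, and let $z(i,t)$ be the square
with top $[i-1,t]$. These form a mesh, with its crossing curve along cut $0$. From now on we assume
case (b).

\subsection{Square waves}\label{sec:waves}

Call $[r,c]$ \emph{even} or \emph{odd} according to the parity of $r+c$. It is \emph{regular} if it
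is even and used, or odd and unused. Otherwise it is \emph{reversed}. The top edges are regular,
and where all edges are regular the solution is a stack of square waves. A straight cell has
exactly one reversed horizontal edge, and a turn has none or two.

Let $\rho(r,c)$ be $1$ if $[r,c]$ is reversed and $0$ otherwise. For $-w\le c<w$ put
\[
d(r,c)=2\sum_{r'\le r}\rho(r',c)+\begin{cases}1&c\text{ even},\\0&c\text{ odd}.\end{cases}
\]
Let $V(r,c)$ be $1$ if $(r,c)$ has a used edge downward and $0$ otherwise, with $V(-1,c)=0$. The
cell $(r,c)$ has degree two, which says that
$\rho(r,c)-\rho(r,c-1)=(-1)^{r+c}\bigl(V(r-1,c)+V(r,c)-1\bigr)$. Summing over the rows gives
\begin{equation}\label{eq:lip}
d(r,c)-d(r,c-1)=(-1)^{r+c}\bigl(2V(r,c)-1\bigr)=\pm1 .
\end{equation}

Now sum $(-1)^{r+c}\deg(r,c)$ over all cells to the left of cut $0$. Every degree is $2$ except at
the endpoints, so the sum is at most $2k+2$. Only edges across the cut contribute, so the sum also
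equals the number of even edges across it minus the number of reversed ones. At least $(R-1)/2$ are
even. Hence
\begin{equation}\label{eq:total}
d(R-1,0)\ge R-4k-5>9x+1 .
\end{equation}
Thus many edges are reversed. The next two lemmas show that the first ones all lie on switches.

\begin{lemma}\label{lem:finger}
If $|c|\le w-2$ and both cells of $[r,c]$ are vertical, then $[r+1,c]$ is unused.
\end{lemma}
\begin{proof}
Write $[r-1,c]=a''b''$, $[r,c]=a'b'$ and $[r+1,c]=ab$, and suppose that $ab$ is used. Let $y'$ and
$y$ be the left neighbours of $a'$ and $a$. The edges $y'a'$ and $ya$ are unused, and $a'a$ is not
a tip. Their square is not a defect, so $y'y$ is used. Replace the subpath $a'',a',a,b,b',b''$ by
the edge $a''b''$, and replace $y'y$ by $y',a',b',b,a,y$. This is a second solution.
\end{proof}

In particular, the edge below a reversed edge with two vertical cells is regular.

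\begin{lemma}\label{lem:reversed}
If $[r,c]$ is reversed and $d(r,c)+|c|\le w-2$, then both its cells are vertical and the square
above it is a switch.
\end{lemma}
\begin{proof}
We use induction on $\delta=d(r,c)$. Note that $r\ge1$ and $\delta\ge2$. Write $e=[r,c]=ab$ and
$e'=[r-1,c]=a'b'$. We have $d(r-1,c)=\delta-2$, and so $d(r-1,c\pm1)\le\delta-1$ by
\eqref{eq:lip}. Thus the induction hypothesis applies to each of $e'$ and $[r-1,c\pm1]$ that is
reversed.

\emph{(i) The edges $e$ and $e'$ are both used or both unused.} If $e'$ were reversed, its cells
would be vertical, and $e$ would be regular by Lemma~\ref{lem:finger}. So $e'$ is regular, and the
two edges have opposite parities.

\emph{(ii) If $a'$ is straight, then $a'$ and $a$ are vertical, and likewise for $b'$ and $b$.}
As $e'$ is regular, $[r-1,c-1]$ is reversed, so its cells are vertical. Then $[r,c-1]$ is regular
by Lemma~\ref{lem:finger}, so $a$ is straight. It uses $aa'$, so it is vertical.

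\emph{(iii) Each of $aa'$ and $bb'$ is used if and only if $e$ is unused.} For $aa'$ this is clear
if $a$ is straight. If $a$ is a turn, then $[r,c-1]$ is reversed. The value $d(r,c-1)=\delta-1$
would make $a$ vertical by induction, so $d(r,c-1)=\delta+1$. By \eqref{eq:lip}, $V(r,c)=0$ exactly
when $r+c$ is even. So the vertical edge of $a$ points up exactly when $e$ is unused. If $b$ is a
turn, we get $d(r,c+1)=\delta+1$ in the same way, and \eqref{eq:lip} at $c+1$ gives the same
conclusion.

By (i) and (iii) the square above $e$ is a switch. Suppose that $e$ is used. Then $a'$ and $b'$ are
not vertical, so by (ii) they are turns, and both continue upward. This makes $e'$ a tip, contrary
to Lemma~\ref{lem:tip}. So the used sides are $aa'$ and $bb'$. If $a$ were a turn, then by (ii) so
would be $a'$, and both would continue to the left. This makes $aa'$ a tip, again contrary to
Lemma~\ref{lem:tip}. So $a$ is vertical, and so is $b$.
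\end{proof}

\subsection{Strands and rungs}

Let $h_0$ be least with $d(h_0,0)\ge3x$, so that $d(h_0,0)\le3x+1$, and put $h=h_0+3x$. The
function $d$ grows by at most $2$ per row, so \eqref{eq:total} gives $h<R-1$, and
$d(h,0)\le9x+1$. The \emph{box} is the set of edges $[r,c]$ with $r\le h$ and $0\le c<x$. On the
box, $d(r,c)+|c|\le11x-1\le w-2$. By Lemma~\ref{lem:reversed}, every reversed edge of the box is
unused, hence even, and is the bottom of a switch.

Call these switches \emph{rungs}. They are edge-disjoint, since all their bottoms are even. Let
$S^*$ be the edge set obtained from $S$ by flipping all rungs. It contains every even edge of the
box. A rung has \emph{level} $\ell$ if its top is the $\ell$-th edge of $S^*$ across its cut,
counted from above. By \eqref{eq:lip}, $d(h_0,c)\ge2x+1$ for $0\le c<x$. So each of these $x$ cuts
has at least $x$ rungs within rows $0,\dots,h_0$. There are at most $R$ levels, so by
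\eqref{eq:size} some level $j$ has at least $2m+1$ of these rungs.

Consider a cell in a row less than $h$ and in a column $c$ with $0<c<x$. One of its two horizontal
edges is even and lies in $S^*$. Its second edge in $S^*$ is either the other horizontal edge, or a
vertical edge to a cell whose even edge points the opposite way. So $S^*$ passes through the column
from cut $c-1$ to cut $c$, moving by at most one row. These passages are disjoint. Hence the
$\ell$-th edge across one cut continues to the $\ell$-th edge across each adjacent cut of the box,
as long as its row is less than $h$.

At some cut the $(j+1)$-th edge lies in a row at most $h_0$. All even edges are present, so the
$(j+1+x)$-th edge lies in a row at most $h_0+2x$ there, and in a row less than $h$ at every cut of
the box. For each $\ell\le j+1+x$, the $\ell$-th edges therefore lie on one left-to-right path of
$S^*$, which we call \emph{strand} $\ell$. We recover $S$ by flipping the rungs back. At a rung of
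level $\ell$ this cuts strands $\ell$ and $\ell+1$, joins the two ends on the left, and joins the
two ends on the right.

\begin{lemma}[Interlacing]\label{lem:interlace}
Let $\ell\le j+2m$. Strictly between the cuts of two consecutive rungs of level $\ell$ there is
exactly one rung of level $\ell-1$ and exactly one of level $\ell+1$.
\end{lemma}
\begin{proof}
We first show, for all $\ell\le j+x-1$, that at least two rungs of levels $\ell\pm1$ lie between
two consecutive rungs of level $\ell$. The pieces of strands $\ell$ and $\ell+1$ between the two
rungs, together with the inner sides of the rungs, form a cycle $Z$. If no rung of level $\ell\pm1$
lies between, then $Z\subseteq S$, which is impossible. If exactly one does, then a path of $S$
enters $Z$ through this rung, runs all the way round, and leaves through the same rung. Flipping
this rung in $S$ shortens the path and splits off $Z$. Flipping one of the two rungs of level
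$\ell$ then splices $Z$ into a path. This is a second solution.

Now let $\ell\le j+2m$, and suppose that two rungs of level $\ell+1$ lie between. Choose them
consecutive. No rung of level $\ell$ lies between these two, so two of level $\ell+2$ do, and so
on. The distance between the two rungs drops by at least $2$ at each step, which is impossible for
$x/2$ steps. All levels involved are at most $j+2m+x/2\le j+x-1$, by \eqref{eq:size}. The same
descent through decreasing levels excludes two rungs of level $\ell-1$.
\end{proof}

\begin{proof}[Proof of Theorem B]
Label $2m+1$ consecutive rungs of level $j$ from left to right as $\langle0,p\rangle$, for
$p=-2m,-2m+2,\dots,2m$. Apply Lemma~\ref{lem:interlace} repeatedly, upward and downward. This gives
consecutive rungs $\langle i,p\rangle$ of level $j+i$ for all $|i|+|p|\le2m$ with
$i\equiv p\pmod2$. The strand shared by two adjacent levels meets their labelled rungs in order of
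$p$, with no other rung in between.

So for $1\le p\le m$, the solution has a subpath $Q_p$ that descends through the levels
$j-m,\dots,j+m$, using alternately the right side of a rung $\langle i,p-1\rangle$ and the left
side of a rung $\langle i,p\rangle$. These subpaths are disjoint. Put
$z(p,t)=\langle t-m,p\rangle$, which is defined because $m$ is even. A curve that runs between
strands $j$ and $j+1$ from the centre of $\langle0,0\rangle$ to the centre of $\langle0,m\rangle$
crosses $Q_1,\dots,Q_m$ in order and meets nothing else of $S$. This is a mesh of order $m$,
contradicting Lemma~\ref{lem:mesh}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~A gives the upper bound. For the lower bound we may assume $k\le\log_2n$. Theorem~B then
gives $2k>\log_2n-2\log_2\log_2n-20$.
\end{proof}

\section{Consequences}\label{sec:consequences}

\paragraph{Strict puzzles.}
For strict puzzles the construction is asymptotically optimal.

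\begin{corollary}
The least number of pairs in a strict puzzle on a rectangle with short side $n$ is
$\log_2n+O(\log\log n)$.
\end{corollary}
\begin{proof}
By \cite[Theorem 1]{akklst}, a planar instance with $k$ pairs and treewidth at least
$82k^{3/2}2^k$ has a vertex that every linkage can be rerouted to avoid. The rectangle has
treewidth $n$, so a strict puzzle has $n<82k^{3/2}2^k$. Theorem~A gives the upper bound.
\end{proof}

\paragraph{Line deletion.}
For two pairs on a large enough board, the strip reduction of~\cite{zz} deletes two lines from any
run of at least four endpoint-free lines at the border. For $k$ pairs, the number four must be
replaced by at least $2^{k-1}$.

\begin{corollary}
For $k\ge3$ there is a solvable instance with $k$ pairs whose last $2^{k-1}-1$ rows contain no
endpoint, and which becomes unsolvable when two of these rows are deleted.
\end{corollary}
\begin{proof}
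The pattern of width $2^k-1$ has a single lower block $B$, with centre $k$ and radius
$a=2^{k-1}-1$. After the deletion, the induction in the proof of Theorem~A still gives
$\omega(B)=B$ for any linkage. But $\omega(B)$ now has at most $2a-3$ letters.
\end{proof}

\paragraph{Numbrix.}
In Numbrix the cells are to be numbered along a Hamiltonian path, and a clue gives the number of
one cell. Hanson and Nash~\cite{numbrix} showed that $\lceil N/2\rceil$ clues can force a unique
solution on a board with short side $N\ge3$, and conjectured that this may always be the minimum.
It is not.

\begin{corollary}
A Numbrix board with both sides even and short side $N\ge4$ has a uniquely solvable puzzle with at
most $8\log_2N$ clues.
\end{corollary}
\begin{proof}
Take the puzzle of Theorem~A on the board with both sides halved. It has
$k=\lfloor\log_2N\rfloor$ pairs. Replace each cell by $2\times2$ cells, so that path $i$ becomes a
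cycle around its enlarged cells. Deleting the horizontal \emph{cap} edge at each of the two ends
leaves two parallel paths, which we colour $i$ and $i'$.

The instance with these $2k$ pairs is strict. Its word is reduced, and each block has a two-letter
centre, $ii'$ or $i'i$. In the proof of Theorem~A, let each lasso circle both endpoints of its
block, and let $\varphi$ delete the colours $l$ and $l'$ for $l>i$. A lasso spells a conjugate of
$ii'$ or $i'i$ with no more letters than its block. For radius $0$ it spells the block itself,
because both endpoints are on the border. The rest of that proof applies unchanged.

Consecutive letters of $u$ give switches between the corresponding cycles, next to the equator.
Flip $k-1$ of them, forming a spanning tree on the colours, and delete one cap. The result is a
Hamiltonian path. Give as clues the numbers of the cells on the caps and the flipped switches, at
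most $8k-4$ in all. Any Numbrix solution joins the clue cells in the same order. Deleting its caps
and flipping the switches back therefore gives a linkage of the strict instance, which is unique.
\end{proof}

\section{Discussion}

The two bounds of Theorem~\ref{thm:main} differ by a factor of two, and we have not closed this
gap. The geometric argument loses only a factor $O(k^2)$ in the side length. The gap comes from
Lemma~\ref{lem:reroute}, where $k$ parity conditions allow the pieces to be erased and $k+1$ more
allow them to be put back. It remains open whether $\kappa(n,n)/\log_2n$ tends to $1$, or whether
the covering rule saves the setter a constant fraction of the pairs. The constant $10^6$ was not
optimized. For two pairs, the catalogue of~\cite{zz} may make it possible to list all uniquely
solvable instances.

\end{document}
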